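\documentclass[a4paper,10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}
\newtheorem{remarque}[theo]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm d}
\newcommand{\dist}{\mathsf d}
\newcommand{\SBM}{\pi^{\rm SBM}}
\DeclareMathOperator{\MCov}{MCov}
\DeclareMathOperator{\Cpl}{Cpl}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dft}{def}

\begin{document}
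\title{The Complexity of the Martingale Sinkhorn Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Martingale Sinkhorn Algorithm searches for a Bass martingale by solving a sequence of optimal transport problems. We determine its worst-case complexity in every dimension. For marginals in convex order supported in a set of unit diameter, the number of iterations needed to meet the martingale constraint within $\eps$ is of exact order $\eps^{-3/2}$ on the line, and of exact order $\sqrt d\,\eps^{-2}$ in dimension $d\ge2$. Neither irreducibility nor regularity is assumed. On the line, the iterates approach stretched Brownian motion at the sharp uniform rate $n^{-1/3}$. In higher dimensions there is no such uniform rate, even for marginals with two and five atoms. On the line we also drop the convex order, and show that the violation of the martingale constraint decreases to its least possible value at the rate $n^{-2/3}$. The main step is a Lyapunov function which measures how much can still be gained by spreading out the Bass measure.
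\end{abstract}
\maketitle

\section{Introduction}

Among the martingales with given initial and terminal laws, the stretched Brownian motion of Backhoff-Veraguas et al.\ (2020) plays the part that the Brenier coupling plays in optimal transport (OT). For irreducible marginals it is a Bass martingale, that is, the conditional expectation process of a convex gradient of Brownian motion; see Backhoff-Veraguas et al.\ (2023). On the line, this structure underlies the local volatility model of Conze and Henry-Labord\`ere (2021) and the fixed-point iteration used to calibrate it.

Hasenbichler et al.\ (2023) extended that iteration to $\R^d$ under the name \emph{Martingale Sinkhorn Algorithm}. They proved that, for irreducible marginals, its limit points are Bass potentials. Their proof is by compactness and does not say how many iterations are needed. For the classical Sinkhorn algorithm, Altschuler et al.\ (2017) answered this question with a bound that holds uniformly over the marginals. Uniformity matters in the martingale setting too. Marginals at nearby maturities are close to being reducible, and estimated marginals need not be in convex order.

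We find the exact order of the worst-case number of iterations, in both the accuracy and the dimension. The line turns out to differ from all higher dimensions, in the exponent and in what can be guaranteed about the limit.

Section~\ref{sec:setting} describes the algorithm, states the results and reviews earlier work. Section~\ref{sec:rates} proves the upper bounds. Section~\ref{sec:examples} gives three examples which attain them. Two auxiliary lemmas are proved in Appendix~\ref{sec:aux}.

\textbf{Notation.} $\Pcal_p$ is the set of probability measures with a finite $p$-th moment, $\bar\mu$ is the barycentre of $\mu$, and $\mathcal W_1$ is the Wasserstein distance. We write $\gamma$ for the standard Gaussian law on $\R^d$ and $\gamma_z$ for its translate by $z$. On the line, $\Phi$ and $\varphi$ are its distribution function and density. The convex conjugate of $v$ is $v^\star$, and $v^C:=(v^\star*\gamma)^\star$. $\MCov(\mu,\nu)$ is the supremum of $\int x\cdot y\,\rmd\pi$ over the couplings $\pi\in\Cpl(\mu,\nu)$. The letters $c,C$ stand for positive universal constants, which may change from line to line.

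\section{The Martingale Sinkhorn Algorithm and its complexity}\label{sec:setting}

\subsection{The martingale Benamou--Brenier problem and the algorithm}
Let $I$ be the relative interior of the convex hull of $\supp\mu_1$. We assume throughout:
\begin{enumerate}
\item[(A)] $\mu_0\in\Pcal_1$, $\mu_1\in\Pcal_p$ for some $p>1$, $\mu_1$ is not a Dirac mass, and $\mu_0(I)=1$.
\end{enumerate}
The last condition is needed for the algorithm to be defined. We work in the affine hull of $I$, so that $I$ is open. Some statements use the further condition
\begin{enumerate}
\item[(AC)] $\supp\mu_0$ is a compact subset of $I$.
\end{enumerate}

For $\pi\in\Cpl(\mu_0,\mu_1)$ with kernel $(\pi_x)$, set $m_\pi(x):=\int y\,\pi_x(\rmd y)$ and
\[
\dft(\pi):=\int|m_\pi(x)-x|\,\mu_0(\rmd x),\qquad J(\pi):=\int\MCov(\pi_x,\gamma)\,\mu_0(\rmd x).
\]
We call $\dft(\pi)$ the \emph{defect} of $\pi$. The martingale couplings are those of zero defect. They exist if and only if the marginals are in convex order. The pair is \emph{irreducible} if, whenever $\mu_0(A)\mu_1(B)>0$, some martingale coupling charges $A\times B$.

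The martingale Benamou--Brenier problem and its dual objective are
\[
\bP:=\sup\{J(\pi):\dft(\pi)=0\},\qquad \Ecal(v):=\int v\,\rmd\mu_1-\int v^C\,\rmd\mu_0 .
\]
For marginals in convex order with finite second moments, the supremum has a unique maximiser $\SBM$, the endpoint law of stretched Brownian motion (Backhoff-Veraguas et al., 2020, Theorem~2.2). We compare couplings through
\[
\dist(\pi,\pi'):=\int\mathcal W_1(\pi_x,\pi'_x)\,\mu_0(\rmd x),
\]
which dominates their adapted Wasserstein distance.

Let $X\sim\mu_0$ and $\Gamma\sim\gamma$ be independent, and let $Z$ be a function of $X$. By McCann (1995), there is a convex $u_Z$, with a.e.\ unique gradient, such that $Y_Z:=\nabla u_Z(Z+\Gamma)$ has law $\mu_1$. Put
\[
U_Z:=u_Z*\gamma,\qquad \pi_Z:=\Law(X,Y_Z),\qquad m_Z:=\E[Y_Z\mid X]=\nabla U_Z(Z).
\]
By Lemma~\ref{lem:wellposed}, $\nabla U_Z$ is a diffeomorphism from $\R^d$ onto $I$. For $Z=Z_n$ we abbreviate the subscript to $n$.

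\begin{algo}[The Martingale Sinkhorn Algorithm]\label{alg}
Set $Z_1:=0$. For $n\ge1$:
\begin{enumerate}
\item find the potential $u_n=v_n^\star$ which transports $\Law(Z_n)*\gamma$ to $\mu_1$;
\item set $Z_{n+1}:=\nabla v_n^C(X)$, the solution of $\nabla U_n(Z_{n+1})=X$.
\end{enumerate}
\end{algo}

This is the algorithm of Hasenbichler et al.\ (2023), started from the potential of the original martingale of Bass (1983). Other starting points are treated in Corollary~\ref{cor:start}. Each iteration solves one OT problem. The coupling $\pi_n$ has the correct marginals, and its defect
\[
\eps_n:=\dft(\pi_n)=\E|m_n-X|
\]
is the natural stopping criterion. Indeed, $\pi_n$ comes from a Bass martingale whose terminal law is $\mu_1$ and whose initial law $\Law(m_n)$ is within $\mathcal W_1$-distance $\eps_n$ of $\mu_0$. Translating or dilating both marginals together does not change $Z_n$.

\subsection{Main Results}
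Let $N_d(\eps)$ be the supremum of $\min\{n:\eps_n\le\eps\}$ over all pairs on $\R^d$ which satisfy (A), are in convex order, and have $\operatorname{diam}\supp\mu_1\le1$.

\begin{theo}[Complexity]\label{thm:main}
There are universal constants $c,C,\eps_0>0$ such that, for all $0<\eps\le\eps_0$ and all $d\ge2$,
\[
c\,\eps^{-3/2}\le N_1(\eps)\le C\,\eps^{-3/2},\qquad c\,\sqrt d\,\eps^{-2}\le N_d(\eps)\le C\,\sqrt d\,\eps^{-2}.
\]
The lower bounds remain true if only irreducible pairs satisfying {\rm(AC)} are admitted.
\end{theo}

The upper bounds follow from the next two theorems.

\begin{theo}[Arbitrary dimension]\label{thm:general}
Let $\mu_0,\mu_1$ be in convex order, and let $M_p:=(\int|y-\bar\mu_1|^p\,\rmd\mu_1)^{1/p}$. Then
\[
\sum_{n\ge1}\eps_n^2\le C_p\,M_p\,\MCov(\mu_1,\gamma),
\]
where $C_p$ depends only on $p$. If $\supp\mu_1$ has diameter $D<\infty$, the sum is at most $D\MCov(\mu_1,\gamma)\le D^2\sqrt d$.
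\end{theo}

For arbitrary marginals, let $\theta:=\inf\{\dft(\pi):\pi\in\Cpl(\mu_0,\mu_1)\}$. This is the barycentric weak transport cost of Gozlan et al.\ (2017). It is zero for marginals in convex order.

\begin{theo}[The line]\label{thm:line}
Let $d=1$, and let $I$ have length $D<\infty$.
\begin{enumerate}
\item Whether or not the marginals are in convex order, $(\eps_n)$ is non-increasing and
\[
\theta\le\eps_n\le\theta+3D\,n^{-2/3}.
\]
\item If they are in convex order, then
\[
\dist(\pi_n,\SBM)\le4D\,n^{-1/3},\qquad 0\le J(\pi_n)-\bP\le5D\,n^{-1/3}.
\]
Under {\rm(AC)} we also have $\bP\le\Ecal(v_n)\le J(\pi_n)$.
\end{enumerate}
\end{theo}

Thus, on data which admit arbitrage, the algorithm finds the smallest possible violation of the martingale constraint. It does so at a rate that depends on the data only through $D$.

\begin{theo}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}
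\item There is a pair in convex order on $(0,1)$, satisfying {\rm(AC)}, for which
\[
\eps_n\ge c\,n^{-2/3},\qquad\dist(\pi_n,\SBM)\ge c\,n^{-1/3},\qquad\Ecal(v_n)-\bP\ge c\,n^{-1/3}\qquad\text{for all }n.
\]
\item For every $n$ there is an irreducible pair in the unit disc, with two and five atoms, for which $\dist(\pi_k,\SBM)\ge c$ and $\Ecal(v_k)-\bP\ge c$ for all $k\le n$.
\end{enumerate}
\end{theo}

The exponents have a common explanation. In the worst examples, $Z_n$ moves by about $\eps_n$ per iteration. Spreading its law over a distance $\Lambda$ then costs about $\Lambda/\eps$ iterations. On the line, a spread of order $\eps^{-1/2}$ is always enough for accuracy $\eps$; see Proposition~\ref{prop:key}. In higher dimensions, a spread of order $\sqrt d/\eps$ may be required.

The lower bounds concern Algorithm~\ref{alg} and say nothing about modified schemes. For $d\ge2$ we bound the first time at which the defect is small. We do not claim that the defect is monotone there, or that $\pi_n\to\SBM$ for each fixed pair.

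\subsection{Analogy to matrix scaling}\label{sec:scaling}
Let $d=1$ and $I=(0,1)$. For $Z=z(X)$, write $\pi_z$ and $m_z$ for $\pi_Z$ and $m_Z$. The map $u_Z'$ is the monotone rearrangement, and it crosses the level $y\in I$ at a single point $w(y)$. Hence
\begin{equation}\label{eq:K}
K(x,y):=(\pi_z)_x\bigl((y,\infty)\bigr)=\Phi\bigl(z(x)-w(y)\bigr),\qquad m_z(x)=\int_0^1K(x,y)\,\rmd y.
\end{equation}
The two steps of the algorithm become
\begin{equation}\label{eq:scaling}
\int\Phi\bigl(z_n(x)-w_n(y)\bigr)\,\mu_0(\rmd x)=\mu_1\bigl((y,\infty)\bigr),\qquad
\int_0^1\Phi\bigl(z_{n+1}(x)-w_n(y)\bigr)\,\rmd y=x .
\end{equation}
They fit the column sums and the row sums of $K$ in turn. This is Sinkhorn's algorithm with $\Phi$ in place of the exponential function.

\subsection{Related Literature}
On the line, Acciaio et al.\ (2025) proved that the iteration is non-expansive in $\mathcal W_\infty$, and that it converges linearly for regular irreducible marginals. Acciaio and Marini (2026) treat non-Gaussian reference laws. In these results the contraction factor depends on the marginals. In higher dimensions, the convergence results of Hasenbichler et al.\ (2023), and of Marini (2026) for state-dependent reference laws, are qualitative. For the different, entropic, martingale Sinkhorn scheme, see De March (2018), and the linear rates of Kazeykina et al.\ (2026) and Bifronte et al.\ (2026) under strict feasibility conditions. Baradat and Ventre (2022) study the classical algorithm on infeasible data. To our knowledge, neither uniform upper bounds nor lower bounds on the complexity of Algorithm~\ref{alg} were available.

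We borrow several ideas. The convex functional $V$ below is the lifted Bass functional of Backhoff-Veraguas et al.\ (2024). Theorem~\ref{thm:general} makes the descent property of Hasenbichler et al.\ (2023) quantitative by the usual sufficient-decrease argument for alternating minimisation; see Beck (2015). Lemma~\ref{lem:mono}(1) rests on the fact, due to Lewis and Thompson (1981), that convolution with a log-concave density preserves the dispersive order. Starting from a step profile to obtain monotonicity in time goes back to Kolmogorov et al.\ (1937), and recursions of the form \eqref{eq:scaling} also occur in coding theory (Kudekar et al., 2015).

Our planar example perturbs a configuration in which two components share atoms on a common edge, as in De March and Touzi (2019). The instability of martingale transport for $d\ge2$ was discovered by Br\"uckerhoff and Juillet (2022). Beiglb\"ock et al.\ (2026) showed that it also affects stretched Brownian motion between irreducible marginals. Such instability is an obstacle to uniform approximation of $\SBM$. Our examples measure its cost in iterations.

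\section{Convergence rates of the Martingale Sinkhorn Algorithm}\label{sec:rates}

We will often reduce to a finitely supported $\mu_0$. Let $\mathcal G_j\uparrow\sigma(X)$ be generated by refining finite partitions of $\R^d$ into products of intervals, and let
\begin{equation}\label{eq:approx}
X^j:=\E[X\mid\mathcal G_j].
\end{equation}
Then $X^j$ generates $\mathcal G_j$, takes finitely many values in $I$, and tends to $X$ a.s.\ and in $L^1$. By Jensen's inequality, replacing $X$ by $X^j$ preserves the convex order and does not increase $\theta$. By Lemma~\ref{lem:cont}, each fixed iterate converges as $j\to\infty$.

\subsection{Arbitrary dimension}
Under (AC), every $Z_n$ is bounded. For a bounded function $Z$ of $X$, set
\[
V(Z):=\MCov\bigl(\Law(Z+\Gamma),\mu_1\bigr)-\E[Z\cdot X].
\]

\begin{lemme}\label{lem:V}
Assume {\rm(AC)}. Let $Z,Z'$ be bounded functions of $X$, and let $\pi\in\Cpl(\mu_0,\mu_1)$. Then
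\begin{align}
V(Z)&\ge J(\pi)+\E\bigl[Z\cdot(m_\pi(X)-X)\bigr],\quad\text{with equality for }\pi=\pi_Z,\label{eq:lower}\\
V(Z')&\ge V(Z)+\E\bigl[(Z'-Z)\cdot(m_Z-X)\bigr],\label{eq:convex}\\
V(Z')&\le V(Z)+\E\bigl[U_Z(Z')-U_Z(Z)-(Z'-Z)\cdot X\bigr].\label{eq:upper}
\end{align}
For $Z=Z_n$, the right-hand side of \eqref{eq:upper} is minimised by $Z'=Z_{n+1}$, and its minimum is $\Ecal(v_n)$.
\end{lemme}

\begin{proof}
Choose $Y$ with $(X,Y)\sim\pi$ such that, given $X$, it is optimally coupled with $\Gamma$. Then $V(Z)\ge\E[(Z+\Gamma)\cdot Y-Z\cdot X]$, which is \eqref{eq:lower}. Equality holds for $Y=Y_Z$, because $Y_Z$ is a convex gradient of $Z+\Gamma$ and, given $X$, also of $\Gamma$. Applying \eqref{eq:lower} to $Z'$ and $\pi_Z$ gives \eqref{eq:convex}.

By the Fenchel--Young inequality,
\[
V(Z')\le\int u_Z^\star\,\rmd\mu_1+\E[U_Z(Z')-Z'\cdot X],
\]
with equality for $Z'=Z$. The integral is finite, since $u_Z^\star(Y_Z)=(Z+\Gamma)\cdot Y_Z-u_Z(Z+\Gamma)$ is integrable. This proves \eqref{eq:upper}. The last claim follows by minimising pointwise in $Z'$.
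\end{proof}

For marginals in convex order, \eqref{eq:lower} gives $V\ge\bP\ge0$.

Suppose that $\supp\mu_1$ has diameter $D<\infty$, and put $L:=D/\sqrt{2\pi}$. For a unit vector $e$, the function $e\cdot\nabla u_Z$ takes values in an interval of length $D$. Hence
\[
\partial_{ee}U_Z(z)=\E\bigl[(e\cdot\nabla u_Z(z+\Gamma))\,(e\cdot\Gamma)\bigr]\le\tfrac D2\,\E|e\cdot\Gamma|=L.
\]
So \eqref{eq:upper} yields
\begin{equation}\label{eq:smooth}
V(Z')\le V(Z)+\E\bigl[(Z'-Z)\cdot(m_Z-X)\bigr]+\tfrac L2\,\E|Z'-Z|^2 .
\end{equation}
Together with \eqref{eq:convex}, this shows that $V$ is convex and differentiable with gradient $m_Z-X$. Comparing $Z_{n+1}$ with $Z_n-(m_n-X)/L$ in \eqref{eq:upper}, we get
\begin{equation}\label{eq:descent}
V(Z_{n+1})\le\Ecal(v_n)\le V(Z_n)-\frac{\eps_n^2}{2L}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:approx} and Lemma~\ref{lem:cont}, we may assume that $\mu_0$ is finitely supported. We have $V(Z_1)=\MCov(\mu_1,\gamma)$ and $V\ge0$. If $D<\infty$, sum \eqref{eq:descent} and use $2L\le D$.

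In general, let $\bar\mu_1=0$, and fix $n$ and an atom $x$. Write $z$ for the value of $Z_n$ at $x$. Put $g:=x-\nabla U_n(z)$ and $S:=\E[|\nabla u_n(z+\Gamma)|^p]^{1/p}$. If $g\ne0$, let $e:=g/|g|$. For $0\le t\le1$, H\"older's inequality gives
\[
\partial_{ee}U_n(z+te)=\E\bigl[(e\cdot\nabla u_n(z+\Gamma))\,(e\cdot\Gamma-t)\exp(t\,e\cdot\Gamma-t^2/2)\bigr]\le\kappa_pS,
\]
where $\kappa_p$ depends only on $p$.

Set $R:=\kappa_pS+|g|$. A step of length $|g|/R\le1$ in the direction $e$ lowers $b\mapsto U_n(b)-b\cdot x$ by at least $|g|^2/(2R)$. Viewed as a function of $X$, $R$ satisfies $\E R\le(\kappa_p+2)M_p$. By Cauchy--Schwarz and Lemma~\ref{lem:V},
\[
\eps_n^2\le\E[R]\,\E\bigl[|g|^2/R\bigr]\le2(\kappa_p+2)M_p\,\bigl(V(Z_n)-V(Z_{n+1})\bigr).
\]
Summing over $n$ completes the proof.
\end{proof}

\begin{remarque}
Inequality \eqref{eq:descent} does not use the convex order. Assume (AC) and $D<\infty$. If $\eps_k>\eps$ for all $k\le n$, where $n\ge D^2\sqrt d\,\eps^{-2}$, then $\Ecal(v_n)<0$. Since $v_n^C\le v_n$, this implies $\int v_n\,\rmd\mu_1<\int v_n\,\rmd\mu_0$. So within this number of steps the algorithm returns either a coupling of defect at most $\eps$, or a convex function which disproves the convex order.
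\end{remarque}

\subsection{The line}
We normalise $I=(0,1)$, so that $L=1/\sqrt{2\pi}$, and use the notation of Section~\ref{sec:scaling}. Write $z\preceq z'$ if $z'-z$ is non-decreasing. Primed objects belong to $z'$.

\begin{lemme}[Monotonicity]\label{lem:mono}\leavevmode
\begin{enumerate}
\item The iterates satisfy $0=z_1\preceq z_2\preceq z_3\preceq\cdots$.
\item If $z\preceq z'$ and $\chi$ is bounded and non-decreasing, then $\int\chi\,m_z\,\rmd\mu_0\le\int\chi\,m_{z'}\,\rmd\mu_0$.
\item The sequence $(\eps_n)$ is non-increasing.
\end{enumerate}
\end{lemme}

\begin{proof}
(1) Let $\lambda$ be a probability measure on $I$, and let $0\preceq a\preceq a'$. Set $H(b):=\int\Phi(b-a)\,\rmd\lambda$, and define $H'$ from $a'$ in the same way. We claim that $H^{-1}\preceq(H')^{-1}$.

Fix $b_1<b_2$, and add a constant to $a'$ so that $H'(b_1)=H(b_1)$. It suffices to show that $H'(b_2)\le H(b_2)$. We have
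\[
H(b)-H'(b)=\int h(t)\,\varphi(b-t)\,\rmd t,\qquad h(t):=\lambda(a\le t)-\lambda(a'\le t).
\]
Both $a$ and $a'-a$ are non-decreasing. Hence there is $t_0\in[-\infty,\infty]$ with $h\le0$ to the left of $t_0$ and $h\ge0$ to its right. If $t_0$ is infinite, then $h=0$ a.e. Otherwise, since $r(t):=\varphi(b_2-t)/\varphi(b_1-t)$ is increasing,
\[
H(b_2)-H'(b_2)=\int h(t)\,\varphi(b_1-t)\,\bigl(r(t)-r(t_0)\bigr)\,\rmd t\ge0.
\]
This proves the claim.

By \eqref{eq:scaling}, $w_n(y)=H^{-1}(\mu_1((-\infty,y]))$ for $(\lambda,a)=(\mu_0,z_n)$. Likewise $z_{n+1}=H^{-1}$ for $(\lambda,a)=(\mathrm{Leb},w_n)$. So $0\preceq z_n\preceq z_{n+1}$ implies first $0\preceq w_n\preceq w_{n+1}$, and then $z_{n+1}\preceq z_{n+2}$. The induction starts because $z_1=0$ and $z_2$ is increasing.

(2) Fix $y$. The function $K'(\cdot,y)-K(\cdot,y)$ has zero $\mu_0$-integral and has the sign of $(z'-z)(\cdot)-(w'-w)(y)$. So it changes sign at most once, from negative to positive, and its integral against $\chi\,\rmd\mu_0$ is non-negative. Now integrate over $y$.

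(3) The step $s_n:=z_{n+1}-z_n$ is non-decreasing by (1). Since $x-m_n(x)=U_n'(z_n+s_n)-U_n'(z_n)$,
\begin{equation}\label{eq:sign}
x-m_n(x)\text{ has the sign of }s_n(x),\qquad|x-m_n(x)|\le L\,|s_n(x)|.
\end{equation}
Therefore $\eps_n$ is the maximum of $\int\chi\,(x-m_n)\,\rmd\mu_0$ over non-decreasing $\chi$ with $|\chi|\le1$. By (1) and (2), this maximum is non-increasing in $n$.
\end{proof}

For a Borel set $A\subset I$, define $\sigma_A:=\mathbf 1_A-\mathbf 1_{A^c}$ and
\[
\ell_z(A):=\int_0^1\min\Bigl\{\int_A(1-K(x,y))\,\mu_0(\rmd x),\ \int_{A^c}K(x,y)\,\mu_0(\rmd x)\Bigr\}\,\rmd y.
\]
This quantity measures how much $\pi_z$ mixes the mass starting in $A$ with the mass starting in $A^c$. The next lemma shows that mixing cannot be large across a long range of levels of $z$.

\begin{lemme}\label{lem:leak}
For every Borel function $z$ and every Borel set $A$,
\begin{equation}\label{eq:leak}
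\int\sigma_A\,(x-m_z)\,\rmd\mu_0\le\theta+2\ell_z(A),\qquad\int_\R\sqrt{\ell_z(\{z>b\})}\,\rmd b\le\sqrt\pi .
\end{equation}
\end{lemme}

\begin{proof}
By the first equation in \eqref{eq:scaling},
\[
\ell_z(A)=\int_0^1\min\{\mu_0(A),\mu_1((y,\infty))\}\,\rmd y-\int_Am_z\,\rmd\mu_0.
\]
For every coupling $\pi$, the first term on the right is at least $\int_Am_\pi\,\rmd\mu_0$. As $m_\pi$ and $m_z$ have the same mean,
\[
\int\sigma_A(x-m_z)\,\rmd\mu_0=\int\sigma_A(x-m_\pi)\,\rmd\mu_0+2\int_A(m_\pi-m_z)\,\rmd\mu_0\le\dft(\pi)+2\ell_z(A).
\]
Taking the infimum over $\pi$ gives the first inequality.

For the second, take $A=\{z>b\}$. Bound the minimum in $\ell_z(A)$ by its second term if $w(y)\ge b$, and by its first term otherwise. For $r,r'\ge0$ we have $\Phi(-r-r')\le\frac12e^{-r^2/2}e^{-r'^2/2}$. Thus
\[
\ell_z(\{z>b\})\le\frac12\int e^{-(z(x)-b)^2/2}\,\mu_0(\rmd x)\int_0^1e^{-(w(y)-b)^2/2}\,\rmd y .
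\]
Each of the two integrals, as a function of $b$, integrates to $\sqrt{2\pi}$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

For finitely supported $\mu_0$, we regard $z$ and $\zeta$ as functions on the atoms. For $z\succeq0$ and $\eta\ge0$, define
\[
f_z(\eta):=\inf_{\zeta\succeq0}\bigl\{V(z+\zeta)+(\theta+\eta)\|\zeta\|_\infty\bigr\},\qquad\Theta(z):=V(z)-f_z(0)\ge0 .
\]
The function $\Theta$ is the Lyapunov function mentioned in the abstract. The penalty $\theta\|\zeta\|_\infty$ offsets the linear decrease of $V$ that occurs when the convex order fails.

\begin{prop}\label{prop:key}
Let $\mu_0$ be finitely supported, and let $z\succeq0$ and $\eta>0$. Then $f_z(\eta)$ is attained, every minimiser satisfies $\|\zeta\|_\infty\le\sqrt{\pi/(2\eta)}$, and
\begin{equation}\label{eq:holder}
f_z(\eta)\le f_z(0)+\sqrt{2\pi\eta}.
\end{equation}
\end{prop}

\begin{proof}
Apply \eqref{eq:lower} with a coupling of defect less than $\theta+\eta$. It shows that the objective is coercive, so a minimiser $\zeta$ exists. Assume $\zeta\neq0$. Let $\zeta_1\le\dots\le\zeta_M$ be its values at the atoms $x_1<\dots<x_M$, and put $\tilde z:=z+\zeta$.

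Call a set $A$ of atoms \emph{admissible} if, for small $t>0$, the function $\zeta-t\sigma_A$ is non-decreasing and has norm $\|\zeta\|_\infty-t$. For such $A$, differentiating at $t=0$ and using minimality gives
\[
\int\sigma_A(x-m_{\tilde z})\,\rmd\mu_0\ge\theta+\eta.
\]
By \eqref{eq:leak}, it follows that $\ell_{\tilde z}(A)\ge\eta/2$.

If $\zeta_M\neq-\zeta_1$, then either the empty set or the set of all atoms is admissible. Both have $\ell_{\tilde z}=0$, a contradiction. So $\zeta_M=-\zeta_1=\|\zeta\|_\infty$.

Consequently $A_i:=\{x_{i+1},\dots,x_M\}$ is admissible whenever $\zeta_i<\zeta_{i+1}$. We have $A_i=\{\tilde z>b\}$ for all $b\in[\tilde z(x_i),\tilde z(x_{i+1}))$. These intervals are disjoint, and their lengths are at least $\zeta_{i+1}-\zeta_i$ because $z\succeq0$. The second inequality in \eqref{eq:leak} therefore gives $2\|\zeta\|_\infty\sqrt{\eta/2}\le\sqrt\pi$.

Finally, $f_z$ is concave on $(0,\infty)$, and $f_z(\eta')\le f_z(\eta)+(\eta'-\eta)\|\zeta\|_\infty$. So its right derivative at $\eta$ is at most $\sqrt{\pi/(2\eta)}$. Since $f_z(0)=\inf_{\eta>0}f_z(\eta)$, integration yields \eqref{eq:holder}.
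\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(1)]
Monotonicity is Lemma~\ref{lem:mono}(3), and $\eps_n\ge\theta$ by definition. By \eqref{eq:approx}, we may assume that $\mu_0$ is finitely supported. Put $e_n:=\eps_n-\theta\in[0,1]$.

\emph{Claim 1: $\Theta(z_n)\le\sqrt{2\pi e_n}$.} By \eqref{eq:convex}, $V(z_n+\zeta)\ge V(z_n)-\eps_n\|\zeta\|_\infty$. Hence $f_{z_n}(e_n)=V(z_n)$, and the claim follows from \eqref{eq:holder}.

\emph{Claim 2: if $0\preceq z\preceq z'$, then $\Theta(z')\le\Theta(z)$.} For $\zeta\succeq0$,
\[
V(z)-V(z+\zeta)=\int_0^1\!\!\int\zeta\,(x-m_{z+t\zeta})\,\rmd\mu_0\,\rmd t.
\]
By Lemma~\ref{lem:mono}(2), this does not increase when $z$ is replaced by $z'$. Subtract $\theta\|\zeta\|_\infty$ and take the supremum over $\zeta$.

\emph{Claim 3: $\Theta(z_{n+1})\le\Theta(z_n)-e_n^2/(3L)$.} Let $\tau:=2e_n/(3L)$, and let $\chi$ be the step $s_n$ truncated to $[-\tau,\tau]$. Both $\chi$ and $s_n-\chi$ are non-decreasing, so $z_n\preceq z_n+\chi\preceq z_{n+1}$. By \eqref{eq:sign},
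\[
\chi\,(x-m_n)=\tau|x-m_n|-|x-m_n|\,(\tau-|s_n|)_+\ge\tau|x-m_n|-\tfrac14L\tau^2 .
\]
Together with \eqref{eq:smooth}, this gives
\[
V(z_n)-V(z_n+\chi)-\theta\|\chi\|_\infty\ge\tau e_n-\tfrac34L\tau^2=\frac{e_n^2}{3L}.
\]
Now test the definition of $\Theta(z_n)$ with $\chi+\zeta$, where $\zeta\succeq0$ is arbitrary. The triangle inequality yields $\Theta(z_n)\ge e_n^2/(3L)+\Theta(z_n+\chi)$. By Claim~2, $\Theta(z_n+\chi)\ge\Theta(z_{n+1})$, which proves Claim~3.

Set $t_n:=\Theta(z_n)/\sqrt{2\pi}$. Claims 1 and 3 say that
\[
t_n^2\le e_n\le1,\qquad t_{n+1}\le t_n-\tfrac13e_n^2\le t_n\bigl(1-\tfrac13t_n^3\bigr).
\]
As long as $t_{n+1}>0$, it follows that $t_{n+1}^{-3}\ge t_n^{-3}+1$. Hence $t_n\le n^{-1/3}$ for all $n$. Take $j:=\lceil n/4\rceil$. Since $(e_k)$ is non-increasing,
\[
\tfrac34n\,e_n^2\le\sum_{k=j}^ne_k^2\le3t_j\le3(4/n)^{1/3}.
\]
Therefore $e_n\le3n^{-2/3}$.
\end{proof}

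To pass from the defect to the couplings, we use a stability estimate.

\begin{lemme}\label{lem:stab}
For all Borel functions $z,z'$, we have $\dist(\pi_z,\pi_{z'})\le2\sqrt\kappa$, where $\kappa:=\int|m_z-m_{z'}|\,\rmd\mu_0$.
\end{lemme}

\begin{proof}
Let $a:=z'-z$, $r:=w'-w$ and $\Delta:=K'-K$. Double integrals are taken against $\mu_0\otimes\mathrm{Leb}$. We have $\dist(\pi_z,\pi_{z'})=\iint|\Delta|$, and $\Delta(x,y)$ has the sign of $a(x)-r(y)$.

Since $\int\Delta(x,y)\,\mu_0(\rmd x)=0$, for every $t\in\R$,
\[
\iint\bigl(\mathbf 1_{a(x)>t}-\mathbf 1_{r(y)>t}\bigr)\,\Delta=\int_{\{a>t\}}(m_{z'}-m_z)\,\rmd\mu_0\le\frac\kappa2 .
\]
The same holds with $\ge t$ in place of $>t$. Both integrands are non-negative. If $t$ lies in the closed interval between $a(x)$ and $r(y)$, at least one of them equals $|\Delta|$. So such pairs $(x,y)$ contribute at most $\kappa$ to $\iint|\Delta|$.

Fix an integer $M\ge1$. Choose $M-1$ quantiles of $r$ so that each complementary open interval contains $r(y)$ with Lebesgue probability at most $1/M$. Pairs for which $a(x)$ and $r(y)$ lie in the same such interval have total measure at most $1/M$. For every other pair, one of the quantiles lies in the closed interval between $a(x)$ and $r(y)$. Thus $\iint|\Delta|\le(M-1)\kappa+1/M$. Take $M=\lceil\kappa^{-1/2}\rceil$, or let $M\to\infty$ if $\kappa=0$.
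\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(2)]
Now $\theta=0$. The function $x-m_n$ has mean zero and, by \eqref{eq:sign}, changes sign at most once, from negative to positive. Under (AC) this gives $\int z_n(x-m_n)\,\rmd\mu_0\ge0$. By \eqref{eq:lower} and \eqref{eq:descent},
\begin{equation}\label{eq:chain}
\bP\le V(z_{n+1})\le\Ecal(v_n)\le V(z_n)\le J(\pi_n).
\end{equation}

Let $\mu_0$ be finitely supported. By \eqref{eq:lower}, $J(\pi_n)\le V(\zeta)+\eps_n\|\zeta\|_\infty$ for every $\zeta$, so $J(\pi_n)\le f_0(\eps_n)$. Also $f_0(0)\le V(z_k)\le J(\pi_k)$ for every $k$. With \eqref{eq:holder}, we obtain
\begin{equation}\label{eq:Jbound}
\bP\le J(\pi_n)\le J(\pi_k)+\sqrt{2\pi\eps_n}\qquad\text{for all }n,k.
\end{equation}
Replacing $X$ by $X^j$ can only increase $\bP$, since a martingale $(X,Y)$ gives a martingale $(X^j,Y)$ with the same $\E[Y\Gamma]$. By Lemma~\ref{lem:cont}, \eqref{eq:Jbound} therefore holds for general $\mu_0$.

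Lemma~\ref{lem:stab} gives $\dist(\pi_n,\pi_k)\le2\sqrt{\eps_n+\eps_k}$. So $(\pi_n)$ converges in $\dist$ to a martingale coupling $\pi_\infty$, with $\dist(\pi_n,\pi_\infty)\le2\sqrt{\eps_n}$. On a bounded interval, $J$ is continuous for $\dist$. By \eqref{eq:Jbound}, $J(\pi_\infty)\ge\bP$, so $\pi_\infty=\SBM$. Letting $k\to\infty$ in \eqref{eq:Jbound} gives $J(\pi_n)\le\bP+\sqrt{2\pi\eps_n}$. It remains to insert $\eps_n\le3n^{-2/3}$.
\end{proof}

The upper bounds of Theorem~\ref{thm:main} do not depend on our choice of starting point. The next result covers, in particular, the initial potential $v_0=|\cdot|^2/2$, for which $Z_1=X$.

\begin{cor}\label{cor:start}
Let the marginals be in convex order, with $D=\operatorname{diam}\supp\mu_1<\infty$. Start the algorithm from a function $Z_1'$ of $X$ with $|Z_1'|\le R$, and let $\eps_n'$ be the resulting defects. Then $\sum_n(\eps'_n)^2\le D^2(\sqrt d+R)$. If $d=1$, then also
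\[
\min_{k<3n}\eps_k'\le D\,\bigl(2n^{-2/3}+R/n\bigr).
\]
\end{cor}

\begin{proof}
Using \eqref{eq:approx} with the starting points $\E[Z_1'\mid\mathcal G_j]$, we may take $\mu_0$ finitely supported. We may also take $D=1$. By \eqref{eq:convex}, $V(Z_1')\le\sqrt d+R$, and the first bound follows from \eqref{eq:descent}.

Let $d=1$. Both steps in \eqref{eq:scaling} preserve the pointwise order and commute with adding constants. Hence $\|z'_k-z_k\|_\infty\le R$ for all $k$. For $k\ge n$, put $h_k:=V(z'_k)-\bP-5n^{-1/3}$. By \eqref{eq:convex}, \eqref{eq:chain} and Theorem~\ref{thm:line}, $h_k\le R\eps_k'$. By \eqref{eq:descent}, $h_{k+1}\le h_k-(\eps'_k)^2/(2L)$.

While $h_{k+1}>0$, these inequalities give $1/h_{k+1}\ge1/h_k+1/(2LR^2)$. So $h_{2n}\le2LR^2/n$. Since $h_{3n}\ge-5n^{-1/3}$,
\[
\sum_{k=2n}^{3n-1}(\eps'_k)^2\le\frac{4L^2R^2}{n}+10L\,n^{-1/3}.
\]
The claim follows, because $2L\le1$ and $10L\le4$.
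\end{proof}

\section{Examples and lower bounds}\label{sec:examples}

By uniqueness of the transport map, the iterates inherit every orthogonal symmetry shared by the marginals. We also use the Gaussian isoperimetric inequality (Borell, 1975): the open $r$-neighbourhood of a Borel set $A$ has $\gamma$-measure at least $\Phi(\Phi^{-1}(\gamma(A))+r)$ for every $r>0$.

\begin{example}[Two atoms and a frozen interval]\label{ex:line}
Let $\mu_1$ be uniform on $(0,1)$, and let
\[
\mu_0=\tfrac13\delta_{1/6}+\mathrm{Leb}|_{[1/3,2/3]}+\tfrac13\delta_{5/6}.
\]
This pair is in convex order. We show that it proves Theorem~\ref{thm:sharp}(1). Here $F_n:=u_n'$ is the distribution function of $Z_n+\Gamma$, and
\[
U_n'(b)=\int\Phi\Bigl(\frac{b-z_n(x)}{\sqrt2}\Bigr)\,\mu_0(\rmd x).
\]

\emph{Step 1: the spread $\Lambda_n:=z_n(5/6)-z_n(1/6)$ is at most $Cn^{1/3}$.} Let $b:=z_n(5/6)$, the maximum of $z_n$ on $\supp\mu_0$. The top third of $\mu_1$ has mean $5/6$. Hence $0\le5/6-U_n'(b)\le3\eps_n$. Since $U_n'(b+\sqrt2)\ge\Phi(1)>5/6$, the step $s_n(5/6)$ lies in $[0,\sqrt2]$. On $[b,b+\sqrt2]$, the atom at $5/6$ gives $U_n''\ge\varphi(1)/(3\sqrt2)$. So $s_n(5/6)\le C\eps_n$. By symmetry and Theorem~\ref{thm:line}, $\Lambda_n\le C\sum_{k<n}k^{-2/3}\le Cn^{1/3}$.

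\emph{Step 2: a small spread forces a large defect.} Let $\chi$ be the projection onto $[1/3,2/3]$, and put $\xi_n:=\chi(Y_n)-\chi(X)$. The interval $B:=\{1/3<F_n<2/3\}$ has length at most $\Lambda_n+2\Phi^{-1}(2/3)\le\Lambda_n+1$. Gaussian integration by parts and Cauchy--Schwarz give
\begin{equation}\label{eq:xi1}
\E[\xi_n\Gamma]=\int_B(F_n')^2\ge\frac1{9(\Lambda_n+1)}\ge c\,n^{-1/3}.
\end{equation}
Let $\Xi$ be a primitive of $\chi$. It is affine on the two outer thirds, so $\int\Xi\,\rmd\mu_0=\int\Xi\,\rmd\mu_1$. It is convex with a $1$-Lipschitz derivative, so
\[
\Xi(y)-\Xi(x)-\chi(x)(y-x)\ge\tfrac12\bigl(\chi(y)-\chi(x)\bigr)^2.
\]
Taking expectations,
\begin{equation}\label{eq:xi2}
\E[\xi_n^2]\le2\,\E\bigl[(\chi(X)-\tfrac12)(X-m_n)\bigr]\le\eps_n/3 .
\end{equation}
By \eqref{eq:xi1}, \eqref{eq:xi2} and Cauchy--Schwarz, $\eps_n\ge cn^{-2/3}$.

\emph{Step 3: the other two bounds.} By \eqref{eq:descent},
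\[
\Ecal(v_n)-\bP\ge\frac1{2L}\sum_{k>n}\eps_k^2\ge c\,n^{-1/3}.
\]
The argument for \eqref{eq:xi2} shows that $\chi(y)=\chi(x)$ a.s.\ under $\SBM$. Hence $\dist(\pi_n,\SBM)\ge\E|\xi_n|$. For $T>0$,
\[
\E[\xi_n\Gamma]\le T\,\E|\xi_n|+\E[\xi_n^2]^{1/2}\,\E[\Gamma^2;|\Gamma|>T]^{1/2}.
\]
By \eqref{eq:xi2} and Theorem~\ref{thm:line}, $\E[\xi_n^2]\le n^{-2/3}$. Choosing $T$ to be a large constant and using \eqref{eq:xi1}, we get $\E|\xi_n|\ge cn^{-1/3}$.
\end{example}

\begin{example}[Two atoms to five atoms]\label{ex:plane}
Let $0<\delta\le1/8$. Let $\mu_1$ give mass $1/4$ to each of $y_\pm=(\pm1,0)$ and $y_0=(\delta,0)$, and mass $1/8$ to each of $y_\uparrow=(0,1)$ and $y_\downarrow=(0,-1)$. Put
\[
A_+=\{y_+,y_0\},\qquad A_-=\{y_-,y_\uparrow,y_\downarrow\}.
\]
Let $\mu_0$ be uniform on the barycentres $x_+=(\frac{1+\delta}2,0)$ and $x_-=(-\frac12,0)$ of these two halves of $\mu_1$. The pair is in convex order.

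For a coupling $\pi$ with conditional laws $\rho_\pm$ at $x_\pm$, set $\tau:=\rho_+(A_-)=\rho_-(A_+)$. Since $\rho_++\rho_-=2\mu_1$,
\begin{equation}\label{eq:tau}
e_1\cdot\bigl(x_+-m_\pi(x_+)\bigr)=\rho_-(y_+)+\delta\rho_-(y_0)+\rho_+(y_-)\ge\delta\tau .
\end{equation}
For $\pi_n$, the left-hand side equals $\eps_n$, by symmetry in the second coordinate and equality of the means. The values $Z_\pm$ of $Z_n$ at $x_\pm$ lie on the first axis. By \eqref{eq:tau}, each update moves $Z_+$ to the right and $Z_-$ to the left. Put $\Lambda_n:=e_1\cdot(Z_+-Z_-)\ge0$.

The map $\nabla u_n$ sends $b$ to an atom $y$ which maximises the score $S_y(b):=b\cdot y-v_n(y)$. The first coordinate of $\nabla u_n$ is non-decreasing in the direction $e_1$.

\emph{Step 1: $\Lambda_n\le C\sqrt n$.} Let $B$ be the cell on which $y_+$ has the highest score, and let $p(t):=\gamma_{Z_++te_1}(B)$. Let $s\ge0$ be the step made by $Z_+$.

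As $\Lambda_n\ge0$, we have $\rho_+(y_+)\ge\rho_-(y_+)$ and $\rho_+(y_-)\le\rho_-(y_-)$. So $p(0)\ge1/4$, and the cell of $y_-$ has $\gamma_{Z_++te_1}$-mass at most $1/4$ for all $t\ge0$. The update equation then gives $\frac{1+\delta}2\ge p(s)-\frac14$, whence $p(s)\le7/8$.

The first coordinate of $\nabla u_n$ jumps by at least $1-\delta$ on entering $B$. Hence $\eps_n\ge(1-\delta)(p(s)-p(0))$. For every atom $y$ we have $e_1\cdot(y_+-y)\ge\frac12|y_+-y|$, so $B-se_1$ contains the $s/2$-neighbourhood of $B$. By isoperimetry,
\[
s/2\le\Phi^{-1}(p(s))-\Phi^{-1}(p(0))\le C\eps_n .
\]
The same argument applies to $Z_-$ and the cell of $y_-$, whose mass after the step is at most $\frac34+\delta\le\frac78$. Thus $\Lambda_{n+1}-\Lambda_n\le C\eps_n$. Theorem~\ref{thm:general} and Cauchy--Schwarz give $\Lambda_n\le C\sqrt n$.

\emph{Step 2: if $\delta\Lambda_n\le1$, then the value $\tau_n$ of $\tau$ for $\pi_n$ is at least $c$.} We may assume $\tau_n\le1/8$. Then $\rho_+(y_0)\ge3/8$ and $\rho_-(y_\uparrow)\ge1/8$. Since $\Prob(|\Gamma|>3)<1/8$, there are points $b_\pm$ with $|b_\pm-Z_\pm|\le3$ such that $y_0$ has the highest score at $b_+$, and $y_\uparrow$ has the highest score at $b_-$. Therefore
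\[
S_{y_\uparrow}(b_+)-S_{y_0}(b_+)\ge(b_+-b_-)\cdot(-\delta,1)\ge-\delta\Lambda_n-7\ge-8 .
\]
On the unit disc centred at $b_++11e_2$, the score of $y_\uparrow$ is thus at least $S_{y_0}(b_+)+2$. The scores of $y_+$ and $y_0$ there are at most $S_{y_0}(b_+)+1$. So this disc is mapped into $A_-$. It lies within distance $15$ of $Z_+$, which gives $\tau_n\ge c$.

Combining the two steps with \eqref{eq:tau}, we conclude that
\begin{equation}\label{eq:plane}
\tau_n\ge c\quad\text{and}\quad\eps_n\ge c\,\delta\qquad\text{for all }n\le c\,\delta^{-2}.
\end{equation}
\end{example}

\begin{example}[Two spheres]\label{ex:high}
This example produces the factor $\sqrt d$. Write points of $\R^{2k}$ as $b=(b',b'')$ with $b',b''\in\R^k$. Let $E$ be uniform on the unit sphere of $\R^k$, and set
\[
\mu_0=\Law\bigl(\tfrac{1+\delta}2E,0\bigr),\qquad\mu_1=\tfrac12\Law(E,0)+\tfrac14\Law(\delta E,E)+\tfrac14\Law(\delta E,-E).
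\]
The pair is in convex order and satisfies (AC). We assume that $k\ge k_0$ and $\delta\le\delta_0$, where the universal constants $k_0$ and $\delta_0$ are sufficiently large and sufficiently small, respectively.

Both marginals are invariant under the diagonal action of $O(k)$ and under $b''\mapsto-b''$. Hence $Z_n=(\Lambda_nE,0)$ for some real $\Lambda_n$. Up to a constant,
\[
u_n(b)=\max\{|b'|-a,\ Q(b)\},\qquad Q(b):=\max_\pm|\delta b'\pm b''|,
\]
where $a$ is a median of $|b'|-Q(b)$ under $\Law(Z_n+\Gamma)$. To see this, put $\psi(b):=|b'|-Q(b)-a$. Its level sets are Lebesgue null. On $\{\psi>0\}$, the gradient of the displayed function is $(b'/|b'|,0)$. On $\{\psi<0\}$, it is $(\delta f,\pm f)$, where $f$ is the unit vector in the direction of the maximising $\delta b'\pm b''$. The image measure is invariant and gives mass $1/2$ to each of the two orbits. So it equals $\mu_1$.

Condition on $E=e$, and write $b=(\Lambda_ne+\Gamma',\Gamma'')$. By symmetry we still have $\Prob(\psi(b)>0)=1/2$. Let
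\[
h(t):=\E\bigl[(e,0)\cdot\nabla u_n(b+t(e,0))\bigr].
\]
The integrand is non-decreasing in $t$, and the step $s=\Lambda_{n+1}-\Lambda_n$ solves $h(s)=\frac{1+\delta}2$. Moreover,
\begin{equation}\label{eq:highdefect}
\tfrac{1+\delta}2-h(0)=\E\bigl[1-e\cdot b'/|b'|;\ \psi>0\bigr]+\delta\,\E\bigl[1-e\cdot f;\ \psi<0\bigr].
\end{equation}
This expression is non-negative, so it equals $\eps_n$, and $s\ge0$. Put $\Lambda_*:=\sqrt k/(100\delta)$.

\emph{Step 1: if $\Lambda_n\le\Lambda_*$, then $\eps_n\ge\delta/8$.} With probability at least $3/4$,
\[
|\Gamma'|\le2\sqrt k,\qquad|\Gamma''|\ge\sqrt k/2,\qquad|e\cdot\Gamma''|\le\sqrt k/10.
\]
Since $Q(b)\ge|b''|$, on this event $e\cdot f\le(\delta|b'|+|e\cdot\Gamma''|)/|\Gamma''|\le1/2$. The event meets $\{\psi<0\}$ with probability at least $1/4$. Now use \eqref{eq:highdefect}.

\emph{Step 2: $\Lambda_{n+1}\le2\Lambda_n+100\sqrt k$.} Since $\Prob(|\Gamma'|>2\sqrt k)\le1/4$, we have $a\le\Lambda_n+2\sqrt k$. Take $t=\Lambda_n+100\sqrt k$. The event $\{|\Gamma|\le10\sqrt k\}$ has probability at least $0.98$. On it, $\psi(b+t(e,0))>0$ and the integrand of $h(t)$ is at least $0.9$. The integrand is always at least $-1$. So $h(t)>\frac{1+\delta}2$, and $s\le t$.

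It follows that the first $\Lambda_n$ to exceed $\Lambda_*/8$, if there is one, is at most $\Lambda_*/2$.

\emph{Step 3: if $\Lambda_n\ge\Lambda_*/8$, then $s\le C\delta$.} We have $1-e\cdot b'/|b'|\le2|\Gamma'|^2/\Lambda_n^2$. So \eqref{eq:highdefect} gives $\eps_n\le2k/\Lambda_n^2+\delta\le2\delta$.

The event $G:=\{|\Gamma'|\le\Lambda_n/10\}$ satisfies $\Prob(G^c)\le C\delta^2$. On $G$, we have $e\cdot(b'+te)\ge0.9\,|b'+te|$ for all $t\ge0$. Hence $\psi$ grows at rate at least $1/2$ along the ray $b+t(e,0)$. So on $G\cap\{-s/2<\psi(b)<0\}$, the integrand of $h$ rises from at most $\delta$ at $t=0$ to at least $0.9$ at $t=s$.

The function $\psi$ is $2$-Lipschitz, so isoperimetry gives $\Prob(-s/2<\psi(b)<0)\ge\Phi(s/4)-\frac12$. Thus
\[
2\delta\ge h(s)-h(0)\ge\tfrac12\bigl(\Phi(s/4)-\tfrac12-C\delta^2\bigr),
\]
and $s\le C\delta$.

By Steps 2 and 3, $\Lambda_n$ needs at least $c\Lambda_*/\delta$ iterations to exceed $\Lambda_*$. With Step 1, we obtain
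\begin{equation}\label{eq:high}
\eps_n\ge\delta/8\qquad\text{for all }n\le c\,\sqrt k\,\delta^{-2}.
\end{equation}
\end{example}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sharp}]
The upper bounds in Theorem~\ref{thm:main} follow from Theorems~\ref{thm:general} and~\ref{thm:line}. Example~\ref{ex:line} proves Theorem~\ref{thm:sharp}(1) and the lower bound on $N_1$.

The other two examples have diameter at most $3$. We rescale them, embed them in $\R^d$, and take $\delta=C\eps$. The lower bound on $N_d$ follows from \eqref{eq:plane} when $2\le d<2k_0$, and from \eqref{eq:high} with $k=\lfloor d/2\rfloor$ when $d\ge2k_0$.

To obtain irreducible pairs, replace $X$ by $(1-\eta)X+\eta\bar\mu_1$. If $(\pi_x)$ is a martingale kernel for the original pair, then $(1-\eta)\pi_x+\eta\mu_1$ is one for the new pair. So the new pair is irreducible, and it satisfies (AC). By Lemma~\ref{lem:cont}, any finite number of the lower bounds on $\eps_n$ and $\tau_n$ persist, up to a factor $1/2$, when $\eta$ is small. This completes the proof of Theorem~\ref{thm:main}.

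For Theorem~\ref{thm:sharp}(2), take $\delta$ so small that \eqref{eq:plane} holds for the first $N\ge2n$ iterates, where $N\ge c\delta^{-2}$. Perturb Example~\ref{ex:plane} as above. By \eqref{eq:tau}, every martingale coupling of the perturbed pair has $\tau\le2\eta/\delta$. The sets $A_+$ and $A_-$ are at distance at least $1$. Hence, for small $\eta$ and $k\le n$,
\[
\dist(\pi_k,\SBM)\ge\tau_k-2\eta/\delta\ge c.
\]
Finally, \eqref{eq:descent} gives $\Ecal(v_k)-\bP\ge\frac1{2L}\sum_{n<j\le N}\eps_j^2\ge c$.
\end{proof}

\appendix
\section{Auxiliary Results}\label{sec:aux}

For $p=2$, the first lemma is essentially contained in Backhoff-Veraguas et al.\ (2023, Lemmas 6.4 and 6.5).

\begin{lemme}\label{lem:wellposed}
Let $u$ be convex with $(\nabla u)_\#(\alpha*\gamma)=\mu_1$, where $\alpha$ gives mass at least $1/2$ to $\{|z|\le R\}$. Let $1<r<p$. Then $\int|\nabla u|^r\,\rmd\gamma_z$ is bounded locally uniformly in $z$, with a bound that depends on $\alpha$ only through $R$. Moreover, $U:=u*\gamma$ is smooth and strictly convex, and $\nabla U$ is a diffeomorphism from $\R^d$ onto $I$.
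\end{lemme}

\begin{proof}
The density of $\beta:=\alpha*\gamma$ is at least $\frac12(2\pi)^{-d/2}e^{-(|b|+R)^2/2}$. So $\rmd\gamma_z/\rmd\beta$ is bounded in $L^q(\beta)$ for every $q<\infty$, locally uniformly in $z$. Since $\int|\nabla u|^p\,\rmd\beta=\int|y|^p\,\rmd\mu_1$, H\"older's inequality gives the first claim.

The function $u$ has an affine minorant and satisfies $u(b)\le u(0)+b\cdot\nabla u(b)$. Hence $U$ is finite and smooth, and $\nabla U=\nabla u*\gamma$. If $\partial_{ee}U(z)=0$ for some $e\ne0$, then the positive semidefinite measure $D^2u$ annihilates $e$. So $e\cdot\nabla u$ is constant, which is impossible because $I$ is open. Thus $\nabla^2U>0$.

The point $\nabla U(z)$ is the barycentre of a measure equivalent to $\mu_1$, so it lies in $I$. Conversely, $I$ is contained in the interior of the domain of $u^\star$, and $U\ge u$. For $x\in I$, the function $b\mapsto U(b)-b\cdot x$ is therefore coercive, and $\nabla U=x$ at its minimiser.
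\end{proof}

\begin{lemme}\label{lem:cont}
Fix $\mu_1$. Let $X^j\to X$ a.s.\ and in $L^1$, where the $X^j$ are functions of $X$ with values in $I$. Run the algorithm for $X^j$ from starting points $Z_1^j$ that converge a.s.\ to $Z_1$. Then, for every $n$, almost surely,
\[
Z_n^j\to Z_n\qquad\text{and}\qquad\Law(Y_n^j\mid X^j)\to\Law(Y_n\mid X)\ \text{ in }\mathcal W_1 .
\]
Moreover, $\eps_n^j\to\eps_n$. If $\mu_1$ has compact support, then also $J(\pi_n^j)\to J(\pi_n)$.
\end{lemme}

\begin{proof}
Suppose that $Z_n^j\to Z_n$ a.s. Then $\beta^j:=\Law(Z_n^j+\Gamma)$ converges to $\beta:=\Law(Z_n+\Gamma)$ in total variation. Every limit point of $(\mathrm{id},\nabla u_n^j)_\#\beta^j$ is a cyclically monotone coupling of $\beta$ and $\mu_1$. By the uniqueness theorem of McCann (1995), it equals $(\mathrm{id},\nabla u_n)_\#\beta$. The same limit is obtained with $\beta$ in place of $\beta^j$. Hence $\nabla u_n^j\to\nabla u_n$ in $\beta$-measure.

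Together with the uniform bound in Lemma~\ref{lem:wellposed}, this shows that $(\nabla u_n^j)_\#\gamma_{z^j}\to(\nabla u_n)_\#\gamma_z$ in $\mathcal W_1$ whenever $z^j\to z$. This gives the convergence of the conditional laws. It also shows that $\nabla U_n^j\to\nabla U_n$ locally uniformly. So the minimiser of $b\mapsto U_n^j(b)-b\cdot X^j$ converges a.s.\ to the unique minimiser of $b\mapsto U_n(b)-b\cdot X$. That is, $Z_{n+1}^j\to Z_{n+1}$, which completes the induction.

The variables $m_n^j$ are conditional expectations of variables with law $\mu_1$, so they are uniformly integrable. Hence $\eps_n^j\to\eps_n$. For compactly supported $\mu_1$, the convergence of $J$ follows by bounded convergence.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Acciaio, B. and A. Marini (2026). Fixed points for the $q$-Bass martingale: existence, stability, and convergence. arXiv:2609.07351.
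\item Acciaio, B., A. Marini and G. Pammer (2025). Calibration of the Bass local volatility model. \emph{SIAM J. Financial Math.} 16.
\item Altschuler, J., J. Weed and P. Rigollet (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{Adv. Neural Inf. Process. Syst.} 30.
\item Backhoff-Veraguas, J., M. Beiglb\"ock, M. Huesmann and S. K\"allblad (2020). Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48, 2258--2289.
\item Backhoff-Veraguas, J., M. Beiglb\"ock, W. Schachermayer and B. Tschiderer (2023). Existence of Bass martingales and the martingale Benamou--Brenier problem in $\R^d$. arXiv:2306.11019.
\item Backhoff-Veraguas, J., G. Pammer and W. Schachermayer (2024). The gradient flow of the Bass functional in martingale optimal transport. arXiv:2407.18781.
\item Baradat, A. and E. Ventre (2022). Convergence of the Sinkhorn algorithm when the Schr\"odinger problem has no solution. arXiv:2207.02977.
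\item Bass, R. F. (1983). Skorokhod imbedding via stochastic integrals. \emph{S\'eminaire de Probabilit\'es} XVII, 221--224.
\item Beck, A. (2015). On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. \emph{SIAM J. Optim.} 25, 185--209.
\item Beiglb\"ock, M., M. Hasenbichler and G. Pammer (2026). Bass martingales need not stretch. arXiv:2611.06758.
\item Bifronte, G., A. Ley and M. Sylvestre (2026). On the linear convergence of SISTA for entropic martingale optimal transport. arXiv:2610.26504.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
\item Br\"uckerhoff, M. and N. Juillet (2022). Instability of martingale optimal transport in dimension $d\ge2$. \emph{Electron. Commun. Probab.} 27.
\item Conze, A. and P. Henry-Labord\`ere (2021). Bass construction with multi-marginals: lightspeed computation in a new local volatility model. SSRN 3853085.
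\item De March, H. (2018). Entropic approximation for multi-dimensional martingale optimal transport. arXiv:1812.11104.
\item De March, H. and N. Touzi (2019). Irreducible convex paving for decomposition of multidimensional martingale transport plans. \emph{Ann. Probab.} 47, 1726--1774.
\item Gozlan, N., C. Roberto, P.-M. Samson and P. Tetali (2017). Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273, 3327--3405.
\item Hasenbichler, M., B. Joseph, G. Loeper, J. Ob\l\'oj and G. Pammer (2023). The Martingale Sinkhorn Algorithm. arXiv:2310.13797, revised version.
\item Kazeykina, A., Z. Ren and H. Wang (2026). Exponential convergence of Sinkhorn algorithm for entropy martingale optimal transport. arXiv:2609.18850.
\item Kolmogorov, A., I. Petrovskii and N. Piskunov (1937). \'Etude de l'\'equation de la diffusion avec croissance de la quantit\'e de mati\`ere et son application \`a un probl\`eme biologique. \emph{Bull. Univ. \'Etat Moscou} A1, 1--25.
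\item Kudekar, S., T. Richardson and R. Urbanke (2015). Wave-like solutions of general one-dimensional spatially coupled systems. \emph{IEEE Trans. Inform. Theory} 61. arXiv:1208.5273.
\item Lewis, T. and J. W. Thompson (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{J. Appl. Probab.} 18, 76--90.
\item Marini, A. (2026). $q_x$-Bass martingales: optimality, existence and convergence. arXiv:2610.20920.
\item McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 309--323.
\end{list}}
\end{document}
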